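# THE CRITICAL MOMENT FOR BOUNDARY ESTIMATION UNDER SPATIAL DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A region of elevated mean in lattice data can be detected and estimated by maximizing a contrast over candidate regions. We study this method when weighted sums of the noise have $L^p$ norm bounded by a multiple of the $\ell^2$ norm of the weights. For boundaries of Hölder smoothness $\gamma>d-1$ in dimension $d$, we find the exact critical exponent $p_c$. It equals $\binom{2d}{d}$ for every $\gamma\ge d$, and it equals $6$ for planar convex sets. If $p>p_c$, the estimator of a hot spot that is a boundary fragment or a planar convex set, of volume bounded away from 0 and 1, attains the Gaussian minimax rate. If the noise is also stationary and obeys the central limit theorem on boxes, the test statistic has the same null limit as under independence. At $p=p_c$ both conclusions fail for a stationary, uncorrelated noise with moments of all orders. For $\gamma\ge d$ the test fails already on polynomial graphs of degree $d$, and in the plane it fails on discs.

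## 1. INTRODUCTION

Maps of rainfall or disease are often summarized by a curve separating hot spots from background. The shape of that curve is rarely known, and neighboring measurements are rarely independent. Mu [17] set out to handle both difficulties with a contrast criterion indexed by a Vapnik–Chervonenkis (VC) class. The null limit of the resulting test was obtained there for independent noise, and the dependent case was left unresolved [17, §3.7].

Let $d\ge2$, $m=d-1$, $\Omega=(0,1]^d$ and $J_n=\{i/n: i\in\{1,\dots,n\}^d\}$. We observe
$$Y_s=\mu+\delta 1_{\theta_0}(s)+\epsilon_{ns},\qquad s\in J_n,$$
where $\theta_0$ belongs to a class $\Theta$ and $(\epsilon_i)_{i\in\mathbb Z^d}$ is centered. Our dependence condition is
$$\Big\|\sum_i a_i\epsilon_i\Big\|_p\le K\Big(\sum_i a_i^2\Big)^{1/2}\quad\text{for all finitely supported }a.\tag{$M_p$}$$
Summable covariances give $(M_2)$, and $(M_p)$ is its higher-order analogue.

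Entropy arguments require $p$ to grow with the VC dimension, and require exponential moments for convex sets or smooth boundaries. We show that the correct requirement is finite and stops depending on the class once the boundaries are smooth enough. Define
$$p_c(\gamma)=\begin{cases}2\dbinom{2d-2}{d-1}\Big(1+\dfrac{d-1}{d(\gamma-d+1)}\Big),& d-1<\gamma\le d,\\[3mm] \dbinom{2d}{d},&\gamma\ge d.\end{cases}$$
For $\gamma\ge d$ this is $6,20,70$ in dimensions $2,3,4$. Planar convex sets correspond to $d=\gamma=2$.

For $p>p_c$, Theorem 3.5.1 gives the minimax rate for boundary fragments and planar convex sets, without stationarity. Theorem 3.6.1 gives the null limit of the test for stationary noise obeying the central limit theorem on boxes. In the plane it covers the contrast of [17] over all Boolean combinations of boundedly many convex sets. Theorem 4.2.1 shows that both results are false at $p=p_c$, for every $d$ and $\gamma$.

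## 2. LITERATURE REVIEW

### 2.1. Change-curve methods

The contrast criterion goes back to Carlstein & Krishnamoorthy [4] and Müller & Song [18]. Minimax theory for independent data is due to Korostelev & Tsybakov [15] and Mammen & Tsybakov [16]. Under dependence, Bucchia & Wendler [3] and Bonnerjee, Karmakar & Michailidis [2] treat axis-parallel rectangles. Kirch, Klein & Meyer [14] allow other scan windows but assume finite-range dependence.

### 2.2. Set-indexed limit theorems

Alexander & Pyke [1] treat independent noise. Goldie & Greenwood [11] and Dedecker [7] reach large classes under specific mixing or $L^\infty$ projective conditions.

The closest result is Theorem 2 of El Machkouri, Volný & Wu [10], where tightness is deduced from inequalities of the form $(M_p)$. For VC dimension $v$ it needs $p>2v$. This means $p>6$ for discs, $p>10$ for ellipses and $p>4k+2$ for convex $k$-gons. For all convex sets it needs exponential moments. El Machkouri & Volný [9] show that no finite $p$ suffices under the bracketing entropy integral condition alone. We replace each of these planar requirements by $p>6$.

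### 2.3. Geometric methods

Our upper bounds use familiar approximations: quantized polynomial patches, as in [5], and inscribed polygons, as in Dudley [8]. The gain comes from maximizing over individual patches, of which there are only polynomially many.

Our lower bound turns an estimate for a Radon transform into a stationary noise. For polynomial graphs that estimate is due to Gressman [12]. We prove the versions needed here, including those for circles and Hölder graphs, following his determinant method [13] and Christ's idea of refinements [6].

## 3. BOUNDARY ESTIMATE

Points are written $(x,y)\in\mathbb R^m\times\mathbb R$. Lebesgue measure is $\lambda$, and $\sharp_n$ is the uniform probability on $J_n$. Positive constants $c,C$ may change from line to line and never depend on $n$.

### 3.1. Boundary candidates

Let $\gamma>m$ and $L\ge1$. Let $\Sigma(\gamma,L)$ consist of the functions on $[0,1]^m$ whose derivatives up to order $k=\lceil\gamma\rceil-1$ are bounded by $L$, those of order $k$ being $(\gamma-k)$-Hölder with constant $L$. We consider two kinds of classes of subsets of $\Omega$.

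**Smooth classes.** Fix finitely many orthonormal coordinate systems $(x^l,y^l)$ and bounded measurable functions $\chi_l$ vanishing unless $x^l\in[0,1]^m$. The class $\Theta$ is *$\gamma$-smooth* if every $\theta\in\Theta$ satisfies
$$1_\theta=\sum_l\chi_l\,1\{y^l\le g_l(x^l)\}\quad\text{a.e. on }\Omega,\qquad g_l\in\Sigma(\gamma,L).$$
By a partition of unity, this includes families of domains with uniformly $C^\gamma$ boundaries. It also includes the *boundary fragments*
$$\mathcal F_\gamma=\big\{\{(x,y)\in\Omega:y\le g(x)\}:\ g\in\Sigma(\gamma,L),\ \tfrac14\le g\le\tfrac34\big\}.$$

**Convexly generated classes.** Here $d=2$, and we put $\gamma=2$. The class $\Theta$ is *convexly generated* if every $1_\theta$ is a signed sum of a bounded number of indicators of convex sets. Examples are the class $\mathcal K$ of all convex subsets of $\Omega$ and Boolean combinations of boundedly many of them. Semialgebraic sets of bounded complexity are another example, by decomposition into cells between convex or concave graphs.

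### 3.2. Criterion function

Let $A_s=s+(-1/n,0]^d$ and let $\bar Y$ be the sample mean. Put
$$S_n(\theta)=\sum_s\lambda(\theta\cap A_s)(Y_s-\bar Y),\qquad S_n^\sharp(\theta)=n^{-d}\sum_{s\in\theta}(Y_s-\bar Y).$$
The criterion in [17] is $|S_n^\sharp|$. The version $S_n$ weights a cut cell by its volume. Define
$$Z_n(f)=n^{d/2}\sum_s\epsilon_{ns}\int_{A_s}f,\qquad Z_n^\sharp(f)=n^{-d/2}\sum_s\epsilon_{ns}f(s),$$
and identify sets with their indicators. With $\theta_0^n=\bigcup_{s\in\theta_0}A_s$,
$$n^{d/2}S_n(\theta)=Z_n(\theta)-\lambda(\theta)Z_n(\Omega)+n^{d/2}\delta\,[\lambda(\theta\cap\theta_0^n)-\lambda(\theta)\lambda(\theta_0^n)].\tag{1}$$
The same identity holds for $S_n^\sharp$, with $Z_n^\sharp$ and $\sharp_n$ in place of $Z_n$ and $\lambda$.

### 3.3. Spatial dependence

Condition $(M_p)$ holds for $L^p$-bounded martingale differences, and for fields with summable physical dependence coefficients in $L^p$ [10, Proposition 1]. It also holds for stationary fields with absolutely summable cumulants up to an even order $q\ge p$, because the $k$th cumulant of $\sum a_i\epsilon_i$ is then $O(\sum|a_i|^k)$. For testing we also assume:

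**(CLT)** The noise is strictly stationary, and for some $\sigma>0$, $Z_n(f)\xrightarrow{d}N(0,\sigma^2\int f^2)$ for every linear combination $f$ of indicators of boxes in $\Omega$.

A *$(p,\nu)$-functional* is a map $Z(f)=\int f\xi\,d\nu$, with $\xi$ a random bounded function of bounded support, such that $\|Z(f)\|_p\le\|f\|_{L^2(\nu)}$. Under $(M_p)$, $Z_n/K$ is a $(p,\lambda)$-functional and $Z_n^\sharp/K$ is a $(p,\sharp_n)$-functional. All suprema below reduce to countable ones, since $L^1(\nu)$ is separable.

### 3.4. Maximal inequalities

Write $Z[g]=\int_{[0,1]^m}\int_0^{g(x)}\xi(x,y)\,dy\,dx$. For $m<\gamma\le d$, put
$$H=\sum_{\alpha\in\mathbb N_0^m,\ |\alpha|\le m}(\gamma-|\alpha|)=\binom{2m}{m}\Big(\gamma-\frac{m^2}{d}\Big),\qquad\text{so that}\quad p_c(\gamma)=\frac{2H}{\gamma-m}.\tag{2}$$

**Lemma 3.4.1.** *Let $p>p_c(\gamma)$. There are maps $g\mapsto g_j$ on $\Sigma(\gamma,L)$, $j\ge0$, each with finite range, such that every $(p,\lambda)$-functional satisfies*
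$$\big\|\sup_g|Z[g]-Z[g_j]|\big\|_p\le C2^{-cj},\qquad \big\|\sup_g|Z[g]|\big\|_p\le C.$$

*Proof.* Since $\Sigma(\gamma,L)\subset\Sigma(d,CL)$ for $\gamma>d$, assume $\gamma\le d$. For a dyadic cube $Q$ of side $2^{-j}$, take the Taylor polynomial of $g$ of degree $m$ at its corner. Round the coefficient of order $\alpha$ to a multiple of $2^{-j(\gamma-|\alpha|)}$, and call the result $P_Q$. Let $g_j=P_Q$ on $Q$. Then
$$|\partial^\alpha(g-P_Q)|\le C2^{-j(\gamma-|\alpha|)}\quad\text{on }Q,\qquad|\alpha|\le m.$$

Let $Q'$ be the parent of $Q$. As $g$ varies, $P_{Q'}$ takes at most $C2^{jH}$ values. By the last display, each leaves only $O(1)$ choices for $P_Q$. The region between the two graphs over $Q$ has volume at most $C2^{-j(m+\gamma)}$. Hence the largest possible contribution of $Q$ to $|Z[g_j]-Z[g_{j-1}]|$ has $L^p$ norm at most $C2^{jH/p}2^{-j(m+\gamma)/2}$. Summing over the $2^{jm}$ cubes gives
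$$\big\|\sup_g|Z[g_j]-Z[g_{j-1}]|\big\|_p\le C2^{j(H/p-(\gamma-m)/2)}.$$
The exponent is negative by (2). Since $g_j\to g$ uniformly, summing over $j$ proves both claims. □

Next let $d=2$. Let $\mathcal T_k$ be the class of convex sets whose closure is the convex hull of at most $k$ points.

**Lemma 3.4.2.** *Let $p>4$, let $\nu$ be finite, and let $Z$ be a $(p,\nu)$-functional. For a Borel set $R$, the variable $X_k(R)=\sup_{T\in\mathcal T_k}|Z(T\cap R)|$ satisfies $\|X_k(R)\|_p\le C_k\nu(R)^{1/2}$.*

*Proof.* Restrict $\nu$ to $R$ and normalize it to a probability. Each $1_T$ is a signed sum of $O(k)$ indicators of sets $\{x\le b,\ y\le\ell(x)\}$ with $\ell$ affine, or of monotone limits of such sets. So it suffices to treat these sets.

The half-planes $\{y\le\ell(x)\}$ have VC dimension 2. Their $L^2$ covering numbers at radius $t$ are therefore $O(t^{-4})$ under every probability [20, Theorem 2.6.4]. Chaining in $L^p$ [20, Theorem 2.2.4] bounds the supremum by the integral of the $p$th root of the covering number. As $p>4$, for each fixed $B$,
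$$\big\|\sup_\ell|Z(B\cap\{y\le\ell(x)\})|\big\|_p\le C\nu(B)^{1/2}.$$

Split the plane into a median vertical line and two open slabs, and repeat inside each slab. Generation $j$ has $O(2^j)$ slabs and lines, each of mass $O(2^{-j})$. Up to a null set, $\{x\le b\}$ is a disjoint union of at most one slab and one line per generation. The required norm is thus at most $C\sum_j2^{j/p-j/2}<\infty$. □

**Lemma 3.4.3.** *Let $p>6$ and $\eta>0$. There is a map $\theta\mapsto\theta'$ from $\mathcal K$ to a finite family of polygons such that*
$$\big\|\sup_{\theta\in\mathcal K}|Z(\theta)-Z(\theta')|\big\|_p\le\eta$$
*for every $(p,\nu)$-functional, where $\nu=\lambda|_\Omega$, or $\nu=\sharp_n$ with $n\ge n(\eta)$. In particular, $\|\sup_{\mathcal K}|Z|\|_p\le C$ when $\nu=\lambda|_\Omega$.*

*Proof. Step 1: inscribed polygons.* Suppose $\theta$ has nonempty interior. Parametrize the pairs (boundary point, outer normal) by $t\in[0,1]$, proportionally to arc length plus turning angle. For $j\ge4$, the values $t=i2^{-j}$ cut the boundary into $2^j$ arcs, each of length and turning $O(2^{-j})$. Let $\Pi_j$ be the convex hull of the cut points. Then $\theta\setminus\Pi_j$ is a disjoint union of convex caps, at most one per arc. The part of a cap in $\Pi_{j+1}$ belongs to $\mathcal T_3$.

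For each normal direction $\phi\in2\pi2^{-j}\mathbb Z$ modulo $2\pi$, take rectangles of tangential side $C_02^{-j}$ and normal side $C_04^{-j}$. Center them on the correspondingly rotated grid $2^{-j}\mathbb Z\times4^{-j}\mathbb Z$, within a fixed large disc. This gives a family $\mathcal R_j$ of $O(2^{4j})$ rectangles labeled by direction. Assign to each arc the direction nearest its initial normal and then the center nearest its initial point. For large $C_0$, this rectangle contains the cap.

Each rectangle is assigned $O(1)$ times. Indeed, two arcs sharing a rectangle have initial points and normals within $O(2^{-j})$ of each other. One boundary portion between them turns by $O(2^{-j})$, so for large $j$ its length is comparable to its chord. Their parameters therefore differ by $O(2^{-j})$ modulo 1.

By Hölder's inequality, $|Z(\theta\cap\Pi_{j+1})-Z(\theta\cap\Pi_j)|$ is bounded, uniformly in $\theta$, by
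$$\Xi_j=C2^{j(1-1/p)}\Big(\sum_{R\in\mathcal R_j}X_3(R)^p\Big)^{1/p}.$$
Lemma 3.4.2 gives
$$\|\Xi_j\|_p\le C2^{j(1-1/p)}\Big(\sum_{R\in\mathcal R_j}\nu(R)^{p/2}\Big)^{1/p}.\tag{3}$$
For Lebesgue measure, (3) is at most $C2^{-j(1/2-3/p)}$, and $\lambda(\theta\setminus\Pi_j)\to0$. Thus
$$\big\|\sup_\theta|Z(\theta)-Z(\theta\cap\Pi_J)|\big\|_p\le C2^{-cJ}.\tag{4}$$

*Step 2: counting nodes.* Let $\nu=\sharp_n$ and $2^j\le n^{2/3}$. Put $a=n2^{-j}$ and $b=n4^{-j}$, so that $ab\ge1$. A rectangle $R$ of direction $\phi$ contains at most $N_\phi$ nodes, where $N_\phi$ counts the integer points of $n(R-R)$.

If these points are not collinear, Pick's formula gives $N_\phi\le Cab$. Otherwise they are multiples of a primitive vector $v$. Writing $\omega$ for the angle between $v$ and the long side, we then have
$$N_\phi\le1+\frac{Ca}{|v|(1+2^j|\sin\omega|)}.$$
Let $u=p/2-1>2$. Summing first over $\phi$ and then over $v\in\mathbb Z^2\setminus\{0\}$ gives
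$$\sum_\phi N_\phi^u\le C\{2^j(ab)^u+a^u\}.$$
Each node lies in $O(1)$ rectangles per direction, so $\sum_R(n^2\nu(R))^{p/2}\le Cn^2\sum_\phi N_\phi^u$. Inserting this in (3) and using $n\ge2^{3j/2}$,
$$\|\Xi_j\|_p\le C\{2^{-j(1/2-3/p)}+2^{j/2}n^{1/p-1/2}\}\le C2^{-j(1/4-3/(2p))}.$$

At the last $j$ with $2^j\le n^{2/3}$ we have $ab<8$. Each rectangle then contains either $O(1)$ nodes or only collinear nodes. The nodes of a convex cap inside it are those of $O(1)$ points or of one segment. Hence $|Z(\theta\setminus\Pi_j)|\le C\Xi_j$. So (4) also holds for $\sharp_n$, whenever $2^J\le n^{2/3}$.

*Step 3: rounding.* Fix $J$ so that (4) is at most $\eta/2$, and let $k=2^J$. It remains to approximate sets $T\in\mathcal T_k$ in $\Omega$; these include the convex sets with empty interior. Round the vertices of $T$ to a grid of mesh $\rho$, and let $T'$ be their convex hull.

The set $T\Delta T'$ is covered by $k$ members of a fixed family of $O(\rho^{-2})$ strips of width $C\rho$. By inclusion–exclusion, $|Z(T)-Z(T')|\le C_k\max_RX_{3k}(R)$, the maximum being over this family. Each strip has mass $O(\rho)$, provided $n\ge1/\rho$ when $\nu=\sharp_n$. The maximum therefore has $L^p$ norm at most $C_k\rho^{1/2-2/p}$. Take $\rho$ small. □

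### 3.5. Rate of the estimator

In this section $\Theta=\mathcal F_\gamma$, or $d=\gamma=2$ and $\Theta=\mathcal K$. Fix $v_0\in(0,1/4]$ and $\theta_0\in\Theta$ with $v_0\le\lambda(\theta_0)\le1-v_0$. Constants depend only on $d,\gamma,L,p,v_0$.

**Lemma 3.5.1.** *If $p>p_c(\gamma)$ and $0<r\le1$, every $(p,\lambda)$-functional satisfies*
$$\Big\|\sup_{\theta\in\Theta:\ \lambda(\theta\Delta\theta_0)\le r}|Z(\theta)-Z(\theta_0)|\Big\|_4\le Cr^{(\gamma-m)/(2\gamma)}.$$

*Proof.* First let $\theta,\theta_0$ be fragments with boundary functions $g,g^0$. Divide $[0,1]^m$ into cubes $Q=x_Q+[0,h]^m$, where $h=1/\lceil r^{-1/\gamma}\rceil$. Let $i_Q\ge0$ be the least integer $i$ such that the mean of $|g-g^0|$ on $Q$ is at most $w=2^ih^\gamma$. Then
$$\sum_Q2^{i_Q}\le Ch^{-m}.\tag{5}$$

For $i=i_Q$, the function $(g-g^0)(x_Q+h\,\cdot)/w$ has bounded top Hölder seminorm and $L^1$ norm at most 1. By Taylor's formula and equivalence of norms on polynomials, it belongs to $\Sigma(\gamma,C)$. The map
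$$(x,y)\mapsto(x_Q+hx,\ g^0(x_Q+hx)+wy)$$
has constant Jacobian $h^mw$. Apply Lemma 3.4.1 after this change of variables. The contribution of the column over $Q$ is then bounded by a variable $X_{Q,i}$, not depending on $g$, with
$$\|X_{Q,i}\|_p\le C(2^ih^{m+\gamma})^{1/2}.\tag{6}$$

Put $X_Q=\sup_i2^{-3i/4}X_{Q,i}$, so that $\|X_Q\|_4\le Ch^{(m+\gamma)/2}$. By Hölder's inequality,
$$|Z(\theta)-Z(\theta_0)|\le\Big(\sum_Q2^{i_Q}\Big)^{3/4}\Big(\sum_QX_Q^4\Big)^{1/4}.$$
By (5), the supremum has $L^4$ norm at most $Ch^{(\gamma-m)/2}$, as claimed.

Now let $\Theta=\mathcal K$. The set $\theta_0$ contains an open disc of radius $2\rho$, where $\rho=v_0/8$. For $r\ge\rho^2$, use Lemma 3.4.3. For $r<\rho^2$, separation by a line shows that every competing $\theta$ contains the concentric disc of radius $\rho$.

Divide $\Omega$ into $O(1)$ sectors about this center, each within distance $\rho/2$ of its axis. In one sector, with the axis vertical, $\theta$ and $\theta_0$ agree a.e. with subgraphs of concave $C$-Lipschitz functions $g,g^0$ on $[-\rho/2,\rho/2]$. Moreover $\int|g-g^0|\le r$.

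Use intervals $Q$ of length $h\asymp\sqrt r$. Let $i_Q\ge0$ be least such that both graphs stay within $2^{i_Q}h^2$ of the chord of $g^0$ over $Q$. With $\operatorname{TV}$ denoting total variation,
$$2^{i_Q}h^2\le C\Big\{h^2+\frac1h\int_Q|g-g^0|+h\operatorname{TV}_Q(g')+h\operatorname{TV}_Q((g^0)')\Big\},$$
which gives (5). Over $Q$, and within the sector, the two sets differ only inside a parallelogram of area $2^{i_Q+1}h^3$ determined by $Q$ and $i_Q$. Their parts there are convex. Lemma 3.4.3 and an affine change of variables give (6), and the argument ends as before. □

**Theorem 3.5.1.** *In the setting of this section, assume $\delta>0$ and $(M_p)$ with $p>p_c(\gamma)$. Any measurable maximizer $\hat\theta_n$ of $S_n$ over $\Theta$ satisfies*
$$E\lambda(\hat\theta_n\Delta\theta_0)\le C(n^{-1}+r_n),\qquad r_n=(n^d\delta^2/K^2)^{-\gamma/(\gamma+d-1)}.$$

*Proof.* The function $M(\theta)=\lambda(\theta\cap\theta_0)-\lambda(\theta)\lambda(\theta_0)$ satisfies
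$$M(\theta_0)-M(\theta)=(1-\lambda(\theta_0))\lambda(\theta_0\setminus\theta)+\lambda(\theta_0)\lambda(\theta\setminus\theta_0)\ge v_0\lambda(\theta\Delta\theta_0).$$
Also $\lambda(\theta_0^n\Delta\theta_0)\le C/n$. With $D=\lambda(\hat\theta_n\Delta\theta_0)$, identity (1) gives
$$n^{d/2}\delta(v_0D-C/n)\le|Z_n(\hat\theta_n)-Z_n(\theta_0)|+D|Z_n(\Omega)|.$$
For $C'/n\le r\le1$ with $C'$ large, Lemma 3.5.1 and Markov's inequality give
$$P(r/2<D\le r)\le C(r_n/r)^{2(\gamma+m)/\gamma}.$$
Multiply by $r$ and sum over dyadic $r\ge\max(r_n,C'/n)$. □

For $r_n\le1$ this order is minimax already under independent $N(0,K^2)$ noise. Two flat boundaries between consecutive layers of nodes give the same data, which forces the term $n^{-1}$. When $r_n\ge C/n$, the standard Assouad construction [15] forces the term $r_n$. It uses bumps, or caps of a disc, of height $r_n$ and width $r_n^{1/\gamma}$, each containing $O(K^2/\delta^2)$ nodes.

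### 3.6. Existence of boundary

To test $\delta=0$, choose integers $b=b_n\to\infty$ with $b/n\to0$. Take the $\lfloor n/b\rfloor^d$ consecutive cubic blocks of $b^d$ nodes. Let $\hat\sigma_n^2$ be the average over these blocks of $b^{-d}\{\sum_{s\in\text{block}}(Y_s-\bar Y)\}^2$. Put
$$T_n=n^{d/2}\sup_{\theta\in\Theta}|S_n(\theta)|/\hat\sigma_n,$$
and define $T_n^\sharp$ likewise from $S_n^\sharp$.

**Lemma 3.6.1.** *Assume (CLT) and $(M_p)$ for some $p>2$. If $\delta=0$, then $\hat\sigma_n\to\sigma$ in probability. In general, $\hat\sigma_n\le O_P(1)+b^{d/2}|\delta|$.*

*Proof.* Group the blocks into cubes of $k^d$ blocks; the leftover fraction tends to zero. By (CLT) at sample size $kb$, the normalized noise sums in one group converge to independent $N(0,\sigma^2)$ variables. Their squares are uniformly integrable. By stationarity, the overall average of the squares is within $Ck^{-d/2}+o(1)$ of $\sigma^2$ in $L^1$. Let $k\to\infty$.

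Centering changes each normalized sum by the same $O_P((b/n)^{d/2})$ term, and the signal changes it by at most $b^{d/2}|\delta|$. □

**Theorem 3.6.1.** *Let $\Theta$ be $\gamma$-smooth or convexly generated. Assume (CLT) and $(M_p)$ with $p>p_c(\gamma)$. If $\delta=0$, then*
$$T_n\xrightarrow{d}\sup_{\theta\in\Theta}|W(\theta)-\lambda(\theta)W(\Omega)|,$$
*where $W$ is centered Gaussian with covariance $\lambda(\theta\cap\theta')$. If $\theta_0\in\Theta$ is fixed, $0<\lambda(\theta_0)<1$, $\lambda(\partial\theta_0)=0$ and $n^{d/2}|\delta_n|\to\infty$, then $T_n\to\infty$ in probability. For convexly generated classes, both statements also hold for $T_n^\sharp$.*

*Proof.* By $(M_2)$ and density, (CLT) extends to all $f\in L^2(\Omega)$. This gives the finite-dimensional limits. By Lemma 3.4.1, applied to each $f\mapsto Z_n(\chi_lf)$, or by Lemma 3.4.3, $\Theta$ has finite partitions on which the oscillation of $Z_n$ is arbitrarily small in probability. Hence $Z_n$ converges weakly to $\sigma W$ in $\ell^\infty(\Theta\cup\{\Omega\})$ [20, Theorems 1.5.4 and 1.5.6]. The null limit follows from (1) and Lemma 3.6.1.

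Under the alternative, $n^{d/2}|S_n(\theta_0)|\ge cn^{d/2}|\delta_n|-O_P(1)$. This dominates $\hat\sigma_n$, by Lemma 3.6.1.

The boundary of a convex set meets $O(n)$ cells. For convexly generated classes, therefore, $Z_n^\sharp(\theta)-Z_n(\theta)\to0$ in $L^2$ for each $\theta$, and $\sharp_n\to\lambda$ uniformly on $\Theta$. Lemma 3.4.3 covers $Z_n^\sharp$, so the same proof applies to $T_n^\sharp$. □

## 4. SHARPNESS STUDY

We construct a noise containing faint false boundaries. They barely affect any fixed weighted sum, but maximization finds them.

### 4.1. Random boundaries

For $k\ge1$, let $N=\binom{m+k}{m}$ and $\kappa=kN/d$. Then $\sum_{|\alpha|\le k}\alpha=(\kappa,\dots,\kappa)$. Write $V(x_1,\dots,x_N)=\det(x_i^\alpha)_{i\le N,\,|\alpha|\le k}$.

**Lemma 4.1.1.** *For every bounded Borel set $E\subset\mathbb R^m$ and every $x_1\in\mathbb R^m$,*
$$\int_{E^{N-1}}|V|\,dx_2\cdots dx_N\ge c\lambda(E)^{N-1+\kappa}.$$

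*Proof.* Assume $\lambda(E)>0$. Order monomials lexicographically, with the last coordinate most significant. Let $I_\alpha=\inf\int_E|P|$, over polynomials of degree at most $k$ with leading term $x^\alpha$. As a polynomial in $x_i$, the $i$th leading minor of $V$ has the preceding minor as its leading coefficient. Integrating successively bounds the left side below by $\prod_{\alpha\ne0}I_\alpha$.

For $b\in(0,\infty)^m$, put $E_m=E$. Let $E_{j-1}$ be the set of points of $\mathbb R^{j-1}$ whose fiber in $E_j$ has length greater than $b_j$. Define $E^*=\{b:\lambda(E_1)>b_1\}$. The operation $E\mapsto E^*$ is monotone. It preserves volume, because $\int_0^\infty\lambda(E_{j-1})\,db_j=\lambda(E_j)$.

If a polynomial in one variable, of degree $l$ and leading coefficient $a$, is bounded by $t$ on a set of length greater than $b$, then $|a|b^l\le Ct$. This follows by factoring it. Applying this one coordinate at a time shows that, for $P$ with leading term $x^\alpha$,
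$$\{x\in E:|P|\le t\}^*\subset\{b\in E^*:b^\alpha\le Ct\}.$$
Comparing distribution functions gives $I_\alpha\ge c\int_{E^*}b^\alpha\,db$.

Let $M_\alpha$ be $2N$ times the mean of $b^\alpha$ over $E^*$, so that $I_\alpha\ge c\lambda(E)M_\alpha$. On at least half of $E^*$ we have $b^\alpha\le M_\alpha$ for all $\alpha\ne0$. On that part, with $e_j$ the unit multi-indices,
$$\prod_jb_j^\kappa=\prod_{\alpha\ne0}b^\alpha\le\prod_{\alpha\ne0}M_\alpha\cdot\prod_j\frac{b_j}{M_{e_j}}.$$
Take $\kappa$th roots and integrate against $\prod_jdb_j/b_j$, using $b_j\le M_{e_j}$. We obtain $\lambda(E)/2\le\kappa^m(\prod M_\alpha)^{1/\kappa}$, which proves the lemma. □

For the rest of this section, $\Theta$ is one of the following classes:

- **(A)** $\mathcal F_\gamma$ with $\gamma\ge d$, or its subclass of polynomial graphs of degree at most $d$;
- **(B)** $\mathcal K$, or the class of closed discs in $\Omega$, with $d=\gamma=2$;
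- **(C)** $\mathcal F_\gamma$ with $m<\gamma<d$.

Put $p=p_c(\gamma)$, $\eta=1/100$, $U=[-\eta,\eta]^m$ and $\Lambda=[\frac12-\eta,\frac12+\eta]^d$.

**Lemma 4.1.2.** *There is a random 1-Lipschitz function $g$ on $2U$, with $|g|\le\eta$, such that:*

*(a) for each $z\in\Lambda$, some $\theta(z,g)\in\Theta$ agrees with $z+\{y\le g(x)\}$ on $z+[-2\eta,2\eta]^d$;*

*(b) for all bounded Borel $f$, $\ \big\|\int_Uf(x,g(x))\,dx\big\|_p\le C\|f\|_{L^2}$.*

*Proof.* In case (A), let $g$ be a polynomial of degree at most $d$ whose coefficients are independent and uniform on a small interval about zero. In case (B), let $g(x)=v+\sqrt{\rho^2-(x-u)^2}$, with $(u,v,\rho)$ uniform on a small cube about $(0,-\frac1{10},\frac1{10})$. Property (a) is clear.

Take $k=d$, so that $\kappa=N=p/2$. The vector $(g(x_i))_{i\le N}$ has density at most $C/|V|$. In case (A), $V$ is the Jacobian of the evaluation map. In case (B), that map is injective, since three points determine a circle. Its Jacobian has modulus $2\rho A/\prod_i(g(x_i)-v)$, where $A$ is the area of the inscribed triangle. This is at least $|V|/2$, because $4\rho A$ is the product of the side lengths.

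Let $G(x)=|f(x,g(x))|1_U(x)$ and $I=\int|V|\prod_iG(x_i)^2\,dx$. The density bound gives $EI\le C\|f\|_{L^2}^{2N}$. By Lemma 4.1.1, for all $t>0$,
$$I\ge c\|G\|_{L^2}^2\,t^{2N-2}\lambda\{G>t\}^{2N-1}.$$
If $\|G\|_{L^2}>0$, splitting $\int G=\int_0^\infty\lambda\{G>t\}\,dt$ at $\tau$ gives
$$\int G\le C\big(I\tau/\|G\|_{L^2}^2\big)^{1/(2N-1)}+\|G\|_{L^2}^2/\tau.$$
The choice $\tau=\|G\|_{L^2}^2I^{-1/(2N)}$ yields $(\int G)^{2N}\le CI$. This proves (b).

In case (C), take $k=m$ and
$$g=c\Big(P+\sum_Q\ell(Q)^\gamma\zeta_Q\varphi_Q\Big).$$
Here $Q$ runs over the dyadic cubes of $\mathbb R^m$ of side $\ell(Q)\le1$. The functions $\varphi_Q$ are rescalings of one smooth bump, equal to 1 on $Q$ and supported in its triple. The $\zeta_Q$ and the coefficients of the polynomial $P$, of degree at most $m$, are independent and uniform on $[-1,1]$. As $\gamma$ is not an integer, the series is bounded in $C^\gamma$, so (a) holds for small $c$.

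Take $r\ge N$ distinct points of $U$, and put $\rho_i=\min_{l\ne i}|x_i-x_l|$. For each $i>N$, choose $Q_i\ni x_i$ of side comparable to $\rho_i$ whose bump vanishes at all the other points. Condition on the remaining $\zeta_Q$. The map from $P$ and the $\zeta_{Q_i}$ to $(g(x_i))_{i\le r}$ is affine and block triangular. Hence this vector has density at most $C/w$, where
$$w=|V(x_1,\dots,x_N)|\prod_{i>N}\rho_i^\gamma.$$

For a Borel set $F$, let $E_F=\{x\in U:(x,g(x))\in F\}$. Then $E\int_{E_F^r}w\le C\lambda(F)^r$. For a lower bound, use Lemma 4.1.1 on the first $N$ points. Require each later point to be at distance at least $c\lambda(E_F)^{1/m}$ from its predecessors; this leaves at least half of $E_F$ available each time. Since $H=N\gamma-m\kappa$, we obtain
$$E\lambda(E_F)^{q_r}\le C_r\lambda(F)^r,\qquad q_r=r(1+\gamma/m)-H/m.$$

Thus the operator in (b) maps indicators boundedly from $L^{s_r}$ to $L^{q_r}$, where $s_r=q_r/r$. All these pairs satisfy $(m+\gamma)/s-H/q=m$. Moreover $1<s_N=1+m/d<2$, whereas $s_r\to1+\gamma/m>2$. The Marcinkiewicz theorem for restricted types [19, Chapter V, §3] gives a strong bound at every intermediate pair with $s\le q$. At $s=2$ we have $q=2H/(\gamma-m)=p$. □

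### 4.2. Uncorrelated data with false boundaries

**Theorem 4.2.1.** *In each of the cases (A)–(C) there is a strictly stationary, uncorrelated noise, with moments of all orders, which satisfies (CLT) and $(M_p)$ at $p=p_c(\gamma)$ and has the following properties.*

*(i) When $\delta=0$, both $T_n$ and $T_n^\sharp$ tend to infinity in probability along a subsequence.*

*(ii) Let $\Theta=\mathcal F_\gamma$ or $\mathcal K$, and $\theta_0=\Omega\cap\{y\le1/4\}$. There are $\delta_n$ with $n^{d/2}\delta_n\to\infty$ for which no maximizer of $S_n$ is consistent for $\theta_0$.*

*Proof. Step 1: one false boundary.* For a large integer $n$, put
$$\psi_n(y)=-y^{-1}1\{1\le|y|\le\sqrt n\},\qquad G_n(x,y)=n^{1-d/2}1_U(x/n)\,\psi_n(y-ng(x/n)).$$
Let $e_n(i)$ be the integral of $G_n$ over $i+(-1,0]^d$. Then $|e_n|\le1$ and $\sum_ie_n(i)=0$, and the cells involved lie in $[-2\eta n,2\eta n]^d$.

Given weights $a$, let $\bar a$ be the corresponding step function and put $F(x,y)=\int\bar a(x,y+t)\psi_n(t)\,dt$. The Fourier transforms of the $\psi_n$ are uniformly bounded, so $\|F\|_{L^2}\le C\|a\|_{\ell^2}$. For $z\in\mathbb Z^d$,
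$$\sum_ia_ie_n(i-z)=n^{d/2}\int_UF(z+n(x,g(x)))\,dx.$$
Lemma 4.1.2(b) therefore gives
$$\Big\|\sum_ia_ie_n(i-z)\Big\|_p\le Cu_z,\qquad u_z=\|F\|_{L^2(z+[-n,n]^d)}.\tag{7}$$
Here $u_z\le C\|a\|_{\ell^2}$ and $\sum_zu_z^2\le Cn^d\|a\|_{\ell^2}^2$.

If $z\in n\Lambda$, the pattern $e_n(\cdot-z)$ contributes
$$\tfrac12\lambda(U)\log n+O(1)\tag{8}$$
to each of $n^{d/2}S_n$ and $n^{d/2}S_n^\sharp$ at $\theta(z/n,g)$. Indeed, $\int_{y<0}\psi_n=\frac12\log n$, and the pattern leaves $\bar Y$ unchanged. Discretization matters only within bounded vertical distance of the graph, where $|\psi_n|\le1$.

*Step 2: the stationary field.* Take large integers $n_1<n_2<\cdots$, to be specified. Let $\tau_j=1$ for odd $j$ and $\tau_j=j$ for even $j$. Let $\beta_{j,z}$ equal $1$ or $-1$ with probability $\tau_jn_j^{-d}/2$ each, and equal zero otherwise. Let $e_{j,z}$ be copies of $e_{n_j}$. All these variables are independent. Define the $j$th layer by
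$$\epsilon_i^{(j)}=2^{-j}\sum_{z\in\mathbb Z^d}\beta_{j,z}\,e_{j,z}(i-z).$$
Rosenthal's inequality and (7) give
$$E\Big|2^j\sum_ia_i\epsilon_i^{(j)}\Big|^p\le C\Big(\tau_jn_j^{-d}\sum_zu_z^2\Big)^{p/2}+C\tau_jn_j^{-d}\sum_zu_z^p\le Cj^{p/2}\|a\|_{\ell^2}^p.\tag{9}$$
Hence $\epsilon'=\sum_j\epsilon^{(j)}$ is stationary and satisfies $(M_p)$ with a constant $\sigma>0$ that does not depend on the $n_j$. It has all moments, since $2^j|\epsilon_0^{(j)}|$ is bounded by a binomial variable of mean at most $j$.

By $(M_2)$, $\epsilon'$ has a spectral density $f\le\sigma^2$ with respect to normalized Haar measure. Let $\epsilon''$ be an independent centered stationary Gaussian field with spectral density $\sigma^2-f$. Then $\epsilon=\epsilon'+\epsilon''$ is uncorrelated, has variance $\sigma^2$, and satisfies $(M_p)$.

Each pattern sums to zero, so only patterns near the boundary of a box contribute to the sum over that box. The normalized sum of any fixed layer therefore has variance $O(1/n)$. By (9), the normalized sum of $\epsilon'$ tends to zero in $L^2$. Thus $Z_n$ of a linear combination of boxes is asymptotically equal to its Gaussian part, and (CLT) holds with variance $\sigma^2$.

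The field $\sum_{l<j}\epsilon^{(l)}$ is bounded and finitely dependent. So it satisfies $(M_{p+1})$ with a constant $K_j$ depending only on the earlier scales. Choose the scales successively so that
$$2^{-j}\log n_j\ge j^2(1+K_j),\qquad(n_{j-1}/n_j)^{d/2}\log n_j\le1.\tag{10}$$

*Step 3: the test.* Let $n=n_j$ with $j$ even. With probability at least $1-e^{-cj}$, some $z\in n\Lambda$ has $\beta_{j,z}\ne0$. Condition on the first such $z$ in a fixed order, together with its sign and its function $g$.

The remaining noise is centered, and its covariance is dominated by that of $\epsilon$. It therefore contributes $O_P(1)$ to the normalized criterion at $\theta(z/n,g)$. By (8) and (10), the selected pattern contributes at least $cj^2$ in absolute value. Lemma 3.6.1 now gives (i).

*Step 4: the estimator.* Put $\delta_n=jn^{-d/2}$ for $n_j\le n<n_{j+1}$, and let $n=n_j$ with $j$ odd. With probability at least $c$, exactly one $z\in[-n,2n]^d$ has $\beta_{j,z}\ne0$, this $z$ lies in $n\Lambda$, and its sign is positive. On this event, layer $j$ contributes at least $cj^2(1+K_j)$ to $n^{d/2}S_n(\theta(z/n,g))$. It contributes zero at every candidate that misses $[0.4,0.6]^d$.

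The other contributions are bounded uniformly over $\Theta$ as follows.

- The signal contributes at most $j$ in absolute value.
- The earlier layers and $\epsilon''$ contribute at most $C(1+K_j)$ in expectation, by Lemma 3.4.1 or 3.4.3 with exponent $p+1$.
- A later layer $l$ contributes, in expectation, at most
$$n^{d/2}E|\epsilon_0^{(l)}|\le l2^{-l}(n/n_l)^{d/2}\log n_l\le l2^{-l}.$$

By Markov's inequality, these total at most $2j(1+K_j)$ with probability $1-O(1/j)$. So for large odd $j$, with probability bounded away from zero, every maximizer meets $[0.4,0.6]^d$.

Such a candidate has $\lambda(\theta\Delta\theta_0)\ge c$. For fragments, this follows from the Lipschitz bound. A convex set close to $\theta_0$ contains a fixed disc inside $\theta_0$. The convex hull of that disc and a point of $[0.4,0.6]^2$ has area at least $c$ outside $\theta_0$. This proves (ii). □

## 5. CONCLUDING REMARKS

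For boundary fragments and planar convex sets, condition $(M_p)$ guarantees the Gaussian rate of the contrast estimator if and only if $p>p_c$. Together with (CLT), it guarantees the Brownian bridge limit of the test under exactly the same condition. In the plane, passing from discs to all convex sets, or to semialgebraic classes of any fixed complexity, requires no additional moments.

The lower bound concerns the contrast procedures and the hypothesis $(M_p)$. Other procedures, or noise with more structure such as independence, may need less. We have not addressed the cost of computing the maximizer. It remains open whether $p>\binom{2d}{d}$ suffices for semialgebraic regions with arbitrary singularities when $d\ge3$.
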